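\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\sB}{\mathsf B}
\newcommand{\sV}{\mathsf V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Sketched ridgeless linear regression: The role of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zeng, Yang and Sun found the limiting prediction risk of the sketched ridgeless
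estimator when the sketching size $m$, the sample size $n$ and the dimension $p$ are
proportional and the sketch is independent of the features. We extend their formulas to
sketches selected by an arbitrary rule after the features have been seen. With $N$
candidate sketches, the formulas hold for all candidates at once if
$\log N\le(\frac12-\delta)|m-p|\log n$. When $m>p$ this requires a condition on the
feature distribution, and a bounded density suffices. The formulas remain lower bounds as
long as $\log N=o(n^2)$, under a fourth moment alone. Both the constant $\frac12$ and the
order $n^2$ are sharp. We also treat infinite families, and show that no feature-dependent
subsample, and no feature-dependent sketch that can be applied to a vector in
$o(n^2/\log n)$ linear operations, beats uniform subsampling in the limit. For Gaussian
features we find the leading term of the gain from the best family of $N$ sketches and,
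when $m>p$, its exact limiting risk for $\log N\sim\rho n^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

When a regression dataset is too large to fit directly, a common remedy is to compress its
rows first. The compression is often designed with the data in hand. Rows are sampled by
leverage, picked by an optimal design criterion, or mixed by a sparse matrix with tuned
entries. This paper studies what such tuning does to the prediction risk.

We work with the linear model $Y=X\beta+\varepsilon$, where $X\in\RR^{n\times p}$ has
i.i.d.\ rows with covariance $\Sigma$. For $S\in\RR^{m\times n}$, the sketched ridgeless
least squares estimator is
\[
\hat\beta^S=(SX)^+SY=(X^\top S^\top SX)^+X^\top S^\top SY.
\]
\citet{chen} computed its limiting risk as $p/n\to\phi$ and $m/n\to\psi$. They concluded
that downsampling can lower the risk and that orthogonal sketches are optimal, and they
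identified the best sketching size. Their proofs use the independence of $S$ and $X$, and
some restriction of this kind is unavoidable. For example, let $\phi<\psi<1$ and take an
orthogonal sketch whose row space contains the columns of $X$. It reproduces ordinary least
squares, so its risk tends to $\sigma^2\phi/(1-\phi)$, whereas the formula gives
$\sigma^2\phi/(\psi-\phi)$. This leads to the following question.
\begin{quote}
\it How strongly may the sketch depend on the features before the risk formulas fail, and
how much can be gained once they do?
\end{quote}

We let the sketch be chosen from a family $\cS_n$ by any rule that looks at $X$, with no
limit on computation. The answer is governed by the size of the family. Our contributions
are as follows.
\begin{enumerate}
\item We prove the risk formulas uniformly over families with up to
$\exp\{(\frac12-\delta)|m-p|\log n\}$ row spaces (Theorems~\ref{thm:over} and
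\ref{thm:under}). This covers all $\binom nm$ subsamples at once. For $m>p$ we assume a
bounded density unless there are only $e^{o(n)}$ row spaces, and we show that this
assumption cannot simply be dropped. A family with one member gives Theorems 4.2 and 4.3 of
\citet{chen}.
\item For every family of metric entropy $o(n^2)$, the bias formula stays exact and the
variance formula stays a lower bound. Hence uniform subsampling is asymptotically optimal
among all fast sketches, adaptive or not (Theorem~\ref{thm:opt}).
\item Both thresholds are sharp. If $\phi<1$ and $\frac12-\delta$ is replaced by
$\frac12+\delta$, the worst risk can diverge (Theorem~\ref{thm:worst}). For Gaussian
features and $1\ll\log N\ll n^2$, the best family of $N$ sketches gains
$(1+o_P(1))\tau_n\sqrt{2\log N}/n$ with $\tau_n\asymp1$, and the gain is of order one when
$\log N\asymp n^2$ (Theorem~\ref{thm:gain}).
\item For Gaussian features and $m>p$, we give the exact limiting risk of the best family
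of $e^{\rho n^2}$ sketches, for every $\rho>0$ (Theorem~\ref{thm:curve}).
\end{enumerate}

\subsection{Related work}

\paragraph{Risk of sketched and ridgeless estimators}
The full-sample formulas of \citet{hastie} now have dimension-free versions
\citep{chengmontanari,cheng}, and the ridge risk has quantitative approximations under four
moments \citep{stark}. \citet{wusun} extended the results of \citet{chen} to bootstrap
weights independent of the data. \citet{dupatil} treated weight matrices that are
asymptotically free from the data. \citet{epperly} proved that random orthonormal sketches
are minimax optimal for sketch-and-solve among data-oblivious ones. None of these results
applies to an arbitrary selection rule.

\paragraph{Data-dependent selection}
Particular rules have been analyzed in detail, including leverage sampling
\citep{dobribanliu}, designs based on volume sampling \citep{derezinski}, and selection by
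a surrogate model \citep{kolossov}. Work on erasure-robust frames controls all row
submatrices of a Gaussian matrix at once \citep{fickus,hanxu}. It bounds their condition
numbers and does not identify the risk.

\paragraph{Large deviations and codebooks}
The closest work on the probabilistic side is \citet{zhulu}, on the full-sample estimator
with $\Sigma=I_p$. They show that an upward deviation of the risk has probability
$\exp\{-(\frac12+o(1))|n-p|\log n\}$ under density and log-Sobolev conditions, and that a
downward deviation has speed $n^2$ for Gaussian entries. Our two thresholds correspond to
these two speeds. Indeed, for isotropic Gaussian features and finitely many orthogonal
sketches, uniform convergence follows from their estimates by a union bound. We go beyond
this by allowing correlated features, infinite families of general sketches, and entries
with only four moments. Our sharpness and optimality results also need tail estimates
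conditional on $X$, and these differ from the unconditional ones. For instance, the
$n\log n$ threshold disappears when $\phi>1$.

Choosing the best of $N$ subspaces is also a quantization problem. Random codebooks, and
Gaussian approximations to their performance, have been used for other losses by
\citet{dai}, \citet{santipach} and \citet{pitaval}.

\paragraph{Paper overview}
Section~\ref{sec:pre} gives the definitions and assumptions. Section~\ref{sec:iso} treats
isotropic features, and Section~\ref{sec:cor} contains the general theorems.
Section~\ref{sec:ext} studies families at and beyond the thresholds.
Section~\ref{sec:end} discusses limitations. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|_q$ for the Schatten $q$-norm.

\subsection{Sketching matrix}

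A sketch is a real matrix $S$ with $n$ columns, and its size is $m=m(S)={\rm rank}(S)$.
The estimator depends on $S$ only through $|S|=(S^\top S)^{1/2}$, so we may assume that $S$
has exactly $m$ rows. It is orthogonal if $SS^\top=I_m$. Its orthogonalization is
$O_S=(SS^\top)^{-1/2}S$, and $\Pi_S=O_S^\top O_S=|O_S|$ is the projection onto its row
space. The sketch of size zero gives $\hat\beta^S=0$.

\begin{definition}[Subquadratic family]
A sequence $\cS_n$ of deterministic sets of sketches is \emph{subquadratic} if, for every
$\epsilon>0$, $\cS_n$ can be split into $e^{o(n^2)}$ classes such that
$\||S|-|S'|\|_F\le\epsilon\sqrt n$ within each class. It has \emph{subquadratic row spaces}
if $\{O_S:S\in\cS_n\}$ is subquadratic.
\end{definition}

Let $N_m$ be the number of distinct $m$-dimensional row spaces in $\cS_n$. The two-sided
results use the following condition: for some $\delta\in(0,\frac12)$ and all large $n$,
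\begin{equation}\label{eq:entropy}
\log N_m\le\Big(\frac12-\delta\Big)|m-p|\log n\qquad\text{for all }m.
\end{equation}

A \emph{weighted subsample} is a sketch for which $|S|$ is diagonal. A \emph{linear
circuit} is a directed acyclic graph with $n$ input nodes and a real coefficient on each
wire. Every other node computes the corresponding linear combination of its predecessors,
and some nodes are designated as outputs.

\begin{lemma}\label{lem:families}
(i) The weighted subsamples with $\|S\|$ bounded by a constant form a subquadratic family,
with $N_m\le2^n$.
(ii) If $w_n=o(n^2/\log n)$, the family of all matrices computed by linear circuits with at
most $w_n$ wires has subquadratic row spaces.
\end{lemma}

Part (ii) covers all matrices with at most $w_n$ nonzero entries. It also covers subsampled
products of $o(n/\log^2n)$ Walsh--Hadamard, diagonal and permutation matrices. The
coefficients are unrestricted.

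\subsection{Out-of-sample prediction risk}

Let $\hat S\in\cS_n$ be a function of $X$ and of auxiliary randomness. Throughout, $\beta$,
$\varepsilon$ and the pair $(X,\hat S)$ are independent, with
$\EE\beta\beta^\top=\alpha^2I_p/p$, $\EE\varepsilon=0$,
$\EE\varepsilon\varepsilon^\top=\sigma^2I_n$ and $\alpha,\sigma>0$. Thus the selection rule
sees the features but not the labels. As in \citet[Lemma 3.1]{chen}, the risk
$\EE[\|\Sigma^{1/2}(\hat\beta^{\hat S}-\beta)\|^2\mid\hat S,X]$ equals $R(\hat S)$, where
$R=B+V$ and
\begin{equation}\label{eq:BV}
B(S)=\frac{\alpha^2}{p}\tr\big[\{I_p-(SX)^+SX\}\Sigma\big],\qquad
V(S)=\sigma^2\|\Sigma^{1/2}(SX)^+S\|_F^2.
\end{equation}
A statement that is uniform over $\cS_n$ therefore applies to every selection rule. The
next lemma is a form of the Gauss--Markov theorem.

\begin{lemma}\label{lem:GM}
For every $X$ and $S$, we have $B(S)=B(O_S)$ and $V(S)\ge V(O_S)$.
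\end{lemma}

\subsection{Assumptions}

\begin{assumption}[Features]\label{as:X}
We have $X=Z\Sigma^{1/2}$, where $Z$ is the upper left $n\times p$ block of an infinite
array of i.i.d.\ variables with mean zero, variance one and a finite fourth moment. The
matrix $\Sigma$ is deterministic, with eigenvalues in a fixed interval
$[C_0,C_1]\subset(0,\infty)$. Moreover $p/n\to\phi\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Sketching family]\label{as:S}
The family $\cS_n$ is subquadratic. There are constants $\gamma,\tilde C_0,\tilde C_1>0$
such that, for large $n$, every $S\in\cS_n$ satisfies $m\ge\gamma n$, $|m-p|\ge\gamma n$
and $\tilde C_0I_m\preceq SS^\top\preceq\tilde C_1I_m$.
\end{assumption}

Assumption~\ref{as:X} is in force in all results below. Random families independent of the
features are covered by conditioning.

\section{A warm-up case: Isotropic features}\label{sec:iso}

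Let $\Sigma=I_p$. By \citet{chen}, an orthogonal sketch independent of $X$ has the limiting
risk
\begin{equation}\label{eq:iso}
\cR(\psi)=
\begin{cases}
\sigma^2\phi/(\psi-\phi),&\psi>\phi,\\
\alpha^2(1-\psi/\phi)+\sigma^2\psi/(\phi-\psi),&\psi<\phi.
\end{cases}
\end{equation}

\subsection{Limiting risks}

\begin{theorem}\label{thm:iso}
Let $\Sigma=I_p$, and let all sketches in $\cS_n$ have size $m$, where
$m/n\to\psi\in(0,1]$ and $\psi\ne\phi$. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $\cS_n$ has subquadratic row spaces, then
$\liminf_n\inf_{S\in\cS_n}R(S)\ge\cR(\psi)$.
\item[(ii)] Suppose that the sketches are orthogonal and \eqref{eq:entropy} holds. If
$\psi>\phi$, suppose also that the entries of $Z$ have a bounded density. Then
$\sup_{S\in\cS_n}|R(S)-\cR(\psi)|\to0$.
\end{enumerate}
\end{theorem}

In the setting of (ii), the best and the worst of all $\binom nm$ subsamples have the same
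limiting risk. Even an exact solution of the optimal design problem gains nothing in the
limit.

\subsection{Optimal sketching size}

The sizes found by \citet[Theorem 3.3]{chen} remain optimal when both the size and the
entries of the sketch are adapted to $X$.

\begin{theorem}\label{thm:size}
Let $\Sigma=I_p$, and let $\cS_n$ have subquadratic row spaces, with no restriction on
sizes or singular values. Almost surely, $\liminf_n\inf_{S\in\cS_n}R(S)\ge R^*$, where
\[
R^*=\begin{cases}
\sigma(2\alpha-\sigma),&\alpha>\sigma\text{ and }
1-\frac{\sigma}{2\alpha}<\phi\le\frac{\alpha}{\alpha-\sigma},\\
\alpha^2,&\alpha\le\sigma\text{ and }\phi>\frac{\alpha^2}{\alpha^2+\sigma^2},\\
\cR(1),&\text{otherwise}.
\end{cases}
\]
These limits are attained by keeping the first $\lfloor(1-\sigma/\alpha)p\rfloor$, $0$ and
$n$ rows, respectively.
\end{theorem}

\section{Correlated features}\label{sec:cor}

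For a positive definite matrix $A$ and a positive integer $j$ smaller than its dimension,
define $\kappa=\kappa(A,j)>0$ and $\nu(A,j)$ by
\[
\tr A(A+\kappa I)^{-1}=j,\qquad
\nu(A,j)=\frac{\tr A^2(A+\kappa I)^{-2}}{j-\tr A^2(A+\kappa I)^{-2}}.
\]
Set
\begin{equation}\label{eq:equiv}
(\sB(S),\sV(S))=
\begin{cases}
\big(\alpha^2m\,\kappa(\Sigma,m)/p,\ \sigma^2\nu(\Sigma,m)\big),&m<p,\\
\big(0,\ \sigma^2\nu(SS^\top,p)\big),&m>p.
\end{cases}
\end{equation}
These are the formulas of \citet{chen} evaluated at the empirical spectra. Their constants
are the limits $c_0=-\lim m\kappa(\Sigma,m)/p$ and
$\tilde c_0=-\phi\lim\kappa(SS^\top,p)$.

\subsection{Overparameterized regime}

\begin{theorem}\label{thm:over}
Suppose that Assumption~\ref{as:S} holds and that $m<p$ for all $S\in\cS_n$. Almost surely,
\begin{equation}\label{eq:one}
\sup_{S\in\cS_n}|B(S)-\sB(S)|\to0,\qquad
\liminf_n\inf_{S\in\cS_n}\{V(S)-\sV(S)\}\ge0.
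\end{equation}
If in addition \eqref{eq:entropy} holds or $\phi>1$, then almost surely
\begin{equation}\label{eq:two}
\sup_{S\in\cS_n}|V(S)-\sV(S)|\to0.
\end{equation}
\end{theorem}

The entries of $Z$ may be discrete here. The theorem says that all sketches of a given size
remain equivalent under adaptive selection.

\subsection{Underparameterized regime}

\begin{theorem}\label{thm:under}
Suppose that Assumption~\ref{as:S} holds and that $m>p$ for all $S\in\cS_n$. Then
\eqref{eq:one} holds almost surely. So does \eqref{eq:two} under either of the following
conditions:
\begin{enumerate}
\item[(a)] \eqref{eq:entropy} holds and the entries of $Z$ have a bounded density;
\item[(b)] $\max_m\log N_m=o(n)$.
\end{enumerate}
\end{theorem}

Conditions (a) and (b) count row spaces only. Within each row space the weights may vary
continuously and depend on $X$. The next example shows that (a) fails without the density.

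\begin{example}\label{ex:sign}
Let $Z$ have uniform $\pm1$ entries, and let $\Sigma=I_p$ and $\phi<\psi<\frac12$. Keep
the first $m-1$ rows with $Z_{i1}=Z_{i2}$ and the first row with $Z_{i1}\ne Z_{i2}$. This
subsample satisfies $\liminf_n\{V(\hat S)-\sV(\hat S)\}\ge\sigma^2/2$ almost surely.
\end{example}

We next turn to optimality. Suppose that the spectral distribution of $\Sigma$ converges
weakly to $H$. For $\psi\in(0,1]\setminus\{\phi\}$, let $\cR(\psi)$ be the limit of
$\sB+\sV$ along orthogonal sketches with $m/n\to\psi$. This extends \eqref{eq:iso} and is
the limiting risk of uniform subsampling without replacement.

\begin{theorem}[Optimal sketching matrix]\label{thm:opt}
Let $\cS_n$ have subquadratic row spaces; Assumption~\ref{as:S} is not needed. Almost
surely,
\[
\liminf_n\inf_{S\in\cS_n}R(S)\ge\inf_{\psi\in(0,1]\setminus\{\phi\}}\cR(\psi).
\]
If all sketches in $\cS_n$ have size $m$ and $m/n\to\psi\in(0,1]\setminus\{\phi\}$, the
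right side can be replaced by $\cR(\psi)$.
\end{theorem}

By Lemma~\ref{lem:families}, a sketch that beats uniform subsampling by a fixed amount needs
at least a constant times $n^2/\log n$ wires, however much effort goes into its design.

\section{Extensions}\label{sec:ext}

In this section all sketches have size $m$, where $m/n\to\psi\in(0,1)$ and $\psi\ne\phi$.
A Haar sketch is a uniformly distributed orthogonal sketch that is independent of $X$.

\subsection{The worst sketch in a large family}

\begin{theorem}\label{thm:worst}
Let $\phi<1$ and $\delta\in(0,\frac12)$. There are $c>0$ and families $\cS_n$ of at most
$\exp\{(\frac12+\delta)|m-p|\log n\}$ orthogonal sketches such that, almost surely,
$\max_{S\in\cS_n}R(S)\ge cn^\delta$ for all large $n$.
\end{theorem}

Thus for $\phi<1$ the constant in \eqref{eq:entropy} cannot be increased, whatever the
covariance and the entry distribution.

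\subsection{The best sketch in a subquadratic family}

For a Haar sketch $O$, put $\bar R_n=\EE R(O)$ and $\tau_n^2=n^2\,\EE\var(R(O)\mid X)$.

\begin{theorem}\label{thm:gain}
Let $Z$ be Gaussian. Then $\bar R_n=\sB(O)+\sV(O)+o(1)$, and $\tau_n$ is bounded away from
$0$ and $\infty$ for large $n$.
\begin{enumerate}
\item[(i)] Let $N\to\infty$ with $\log N=o(n^2)$. All families of at most $N$ sketches
satisfy
\[
\min_{S\in\cS_n}R(S)\ge\bar R_n-(1+o_P(1))\frac{\tau_n\sqrt{2\log N}}{n},
\]
and some families of $N$ orthogonal sketches attain equality.
\item[(ii)] For every $\rho>0$, there are $c>0$ and families of at most $e^{\rho n^2}$
orthogonal sketches with $\PP(\min_{S\in\cS_n}R(S)\le\bar R_n-c)\to1$.
\item[(iii)] If $\Sigma=I_p$ or $\psi>\phi$, then with
$y=\min(\phi,\psi)/\max(\phi,\psi)$,
\[
\tau_n^2\to\frac{2\sigma^4}{(\phi-\psi)^2}
\Big\{\frac{y}{(1-y)^2}-\frac{\psi y}{(1-\psi y)^2}\Big\}.
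\]
\end{enumerate}
\end{theorem}

Part (ii) shows that the entropy bound $o(n^2)$ behind \eqref{eq:one} is sharp in both
regimes.

\subsection{The best sketch in a quadratic family}

Let $\phi<\psi<1$, and let $F_\phi$ be the Marchenko--Pastur limit of the spectrum of
$Z^\top Z/n$. For a probability measure $\mu$ on $[0,\infty)$, define
\[
\mathcal J(\mu)=\frac{1-\psi}{2}\int\{x-(\psi-\phi)\log x\}\,d\mu(x)
-\frac{(1-\psi)^2}{2}\iint\log|x-x'|\,d\mu(x)\,d\mu(x')-C_{\phi,\psi},
\]
with the constant chosen so that $\min\mathcal J=0$. For $\theta,\rho>0$, set
\begin{align*}
h_\theta(x)&=\frac\phi2\int\log\Big(1+\frac{2\theta}{xu}\Big)\,dF_\phi(u),\\
\Lambda(\theta)&=\min_\mu\Big\{\mathcal J(\mu)+(1-\psi)\int h_\theta\,d\mu\Big\},\qquad
q(\rho)=\sup_{\theta>0}\frac{\Lambda(\theta)-\rho}{\theta}.
\end{align*}

\begin{theorem}\label{thm:curve}
Let $Z$ be Gaussian, $\phi<\psi<1$, and $n^{-2}\log N\to\rho\in(0,\infty)$. All families of
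at most $N$ sketches satisfy
\[
\min_{S\in\cS_n}R(S)\ge\sigma^2\Big\{\frac{\phi}{1-\phi}+q(\rho)\Big\}+o_P(1),
\]
and some families of $N$ orthogonal sketches attain equality. Moreover $q(\rho)>0$.
\end{theorem}

The first term is the risk of full-sample least squares. Hence $\sigma^2q(\rho)$ is the
exact cost of downsampling when the sketch is described by $\rho n^2$ nats.

\section{Conclusions and Discussions}\label{sec:end}

Adaptivity affects the sketched ridgeless estimator at two scales. Harming it takes a
family whose logarithmic size is at least of order $n\log n$, apart from effects such as
the one in Example~\ref{ex:sign}. Helping it takes order $n^2$, which is beyond the reach of
subsampling and of fast transforms.

The results have several limits. The rule may not use the labels, and the risk is averaged
over an isotropic prior. We keep the independent coordinates, the well-conditioned
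covariance and the proportional regime of \citet{chen}. With heterogeneous row norms, as in
the elliptical model of \citet{dobribanliu}, selecting rows can help. We have not settled
whether \eqref{eq:entropy} is sharp at $\phi=1$, and we do not know the analogue of
Theorem~\ref{thm:curve} for $m<p$.

\appendix
\section*{Appendix}

\paragraph{Overview}
Appendix~\ref{app:tools} states the cited results. Appendices~\ref{app:iso},
\ref{app:cor} and \ref{app:ext} contain the proofs for Sections~\ref{sec:pre}--\ref{sec:iso},
\ref{sec:cor} and \ref{sec:ext}, respectively. The positive constants $c,C$ may change from
line to line and never depend on $n$ or $S$. We take $n$ large and write
\[
r=\min(m,p),\qquad d=\max(m,p),\qquad k=|m-p|,\qquad L=2+\sqrt\phi.
\]
Let $s_1\le\dots\le s_r$ be the singular values of $O_SZ/\sqrt n$. From \eqref{eq:BV},
\begin{equation}\label{eq:Vlow}
V(O_S)=\sigma^2\tr\{\Sigma(X^\top\Pi_SX)^+\}
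\ge\frac{\sigma^2C_0}{C_1n}\sum_{s_i>0}s_i^{-2}.
\end{equation}

\section{Cited results}\label{app:tools}

\begin{enumerate}
\item[(T1)] \citep[Chapter 5]{bai}. For an i.i.d.\ centered array with variance $v^2$ and a
finite fourth moment, the largest and the $\min(n,p)$-th largest singular values of the
$n\times p$ block, divided by $\sqrt n$, tend almost surely to $v(1+\sqrt\phi)$ and
$v|1-\sqrt\phi|$. In particular, $\|Z\|\le L\sqrt n$ eventually.
\item[(T2)] \citep{davidson}. The $r$ singular values of a standard Gaussian $m\times p$
matrix lie in $[\sqrt d-\sqrt r-t,\sqrt d+\sqrt r+t]$ with probability at least
$1-2e^{-t^2/2}$.
\item[(T3)] \citep{talagrand}. If $\xi$ has independent coordinates in $[-K,K]$ and $f$ is
convex and $\lambda$-Lipschitz on that cube, then
$\PP(|f(\xi)-\EE f(\xi)|>t)\le C\exp\{-ct^2/(K\lambda)^2\}$.
\item[(T4)] \citep[Theorem 1.1]{rv15}. If $\xi$ has independent coordinates with densities
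at most $K$, its orthogonal projection on any $j$-dimensional subspace has density at most
$(CK)^j$.
\item[(T5)] (Warren's bound; see \citealp{goldberg}.) Any $M\ge w$ polynomials of degree at
most $D$ in $w$ real variables take at most $(8eDM/w)^w$ sign patterns in $\{-,0,+\}^M$.
\item[(T6)] \citep[Section 5.5]{hiai}. Let $U$ be continuous on $[0,\infty)$ with
$U(x)/\log x\to\infty$. Let $\ell/n\to\lambda>0$ and $\upsilon_n/n\to\upsilon>0$. Then
\[
\frac1{n^2}\log\int_{[0,\infty)^\ell}\prod_{i<j}|x_i-x_j|
\prod_ix_i^{\upsilon_n}e^{-nU(x_i)}\,dx\to-\min_\mu I(\mu),
\]
where $I(\mu)=\lambda\int(U-\upsilon\log x)\,d\mu
-\frac{\lambda^2}{2}\iint\log|x-x'|\,d\mu\,d\mu$. The functional $I$ has weakly compact
sublevel sets and a unique minimizer.
\item[(T7)] \citep[Theorems 4.2 and 4.3]{chen}. Let $Z$ be Gaussian, and let $S$ be
deterministic with $\tilde C_0I\preceq SS^\top\preceq\tilde C_1I$ and
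$m/n\to\psi\in(0,1)\setminus\{\phi\}$. If the spectral distributions of $\Sigma$ and
$SS^\top$ converge, then $B(S)$ and $V(S)$ converge almost surely to the limits of $\sB(S)$
and $\sV(S)$.
\end{enumerate}
The last two limits exist because $\kappa$ stays in a compact subset of $(0,\infty)$ and
its limiting equation is strictly monotone. We also use the Marchenko--Pastur law and the
Poincar\'e inequality for Gaussian and strongly log-concave measures.

\section{Proofs for the preliminaries and isotropic features}\label{app:iso}

\subsection{Proof of Lemma~\ref{lem:families}}

For (i), round the $n$ diagonal entries of $|S|$ down to multiples of $\epsilon$. This
gives $e^{O(n)}$ classes. The row spaces are coordinate subspaces.

For (ii), let $w=\max(w_n,n)$. We may discard outputs until the remaining $m\le n$ rows are
linearly independent, since this preserves the row space. We may also delete non-input
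nodes without incoming wires. At most $2w$ nodes remain, so there are $e^{O(w\log n)}$
graphs with a list of outputs.

Fix one graph. The entries of $S$ are polynomials of degree at most $w$ in $w$
coefficients. The entries of
\[
\Pi_S=S^\top{\rm adj}(SS^\top)S/\det(SS^\top)
\]
lie in $[-1,1]$ and are ratios of polynomials of degree at most $2nw$, with a positive
denominator. Comparing every entry with every $j/n$, $|j|\le n$, amounts to reading the
signs of $n^2(2n+1)$ polynomials. By (T5) there are $e^{O(w\log n)}$ outcomes. Two
projections with the same outcome differ by at most $1/n$ in each entry, and so by at most
$1$ in Frobenius norm. Finally, $w\log n=o(n^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:GM}}

Write $S=DO_S$ with $D$ invertible, and let $A=O_SX$ and $M=(DA)^+D$. The matrices $A$ and
$DA$ have the same row space, so $MA=A^+A$ and the biases agree. It follows that
$MAA^+=A^+$. Since $AA^+$ is an orthogonal projection,
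\[
\|\Sigma^{1/2}(SX)^+S\|_F=\|\Sigma^{1/2}M\|_F\ge\|\Sigma^{1/2}MAA^+\|_F
=\|\Sigma^{1/2}A^+O_S\|_F.
\]
This is the claim for the variance. \qed

\subsection{Proofs of Theorems~\ref{thm:iso} and \ref{thm:size}}

We have $\kappa(I_d,r)=(d-r)/r$ and $\nu(I_d,r)=r/(d-r)$. Hence \eqref{eq:equiv} yields
\eqref{eq:iso} for orthogonal sketches and $\Sigma=I_p$. Theorem~\ref{thm:iso}(i) is the
second statement of Theorem~\ref{thm:opt}. An orthogonal family satisfying
\eqref{eq:entropy} is subquadratic, so (ii) follows from Theorems~\ref{thm:over} and
\ref{thm:under}. Theorem~\ref{thm:size} is the first statement of Theorem~\ref{thm:opt},
combined with the minimization of \eqref{eq:iso} in \citet[Theorem 3.3]{chen}. \qed

\section{Proofs for correlated features}\label{app:cor}

We first control smoothed versions of the bias and the variance over subquadratic families.
We then show that only the smallest singular values can separate them from the true
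quantities, and we bound those singular values.

\subsection{Smooth statistics}

For $h\in C_c^\infty(\RR)$ and a symmetric matrix $M$, write
$h(M)=\int\hat h(s)e^{isM}ds$. By Duhamel's formula, the $j$-th derivative of $e^{isM}$ in
the directions $D_1,\dots,D_j$ is an integral, of total mass $|s|^j$, of products in which
the $D_i$ alternate with unitary matrices. H\"older's inequality gives
\begin{equation}\label{eq:duhamel}
\|h^{(j)}(M)[D_1,\dots,D_j]\|_q\le C_{h,j}\prod_i\|D_i\|_{q_i},\qquad
\frac1q=\sum_i\frac1{q_i}\le1.
\end{equation}
Let $g\in C_c^\infty((0,\infty))$. Then $g(W^\top W)$ and $g(W^\top W)W^\top$ are blocks of
$h\big(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\big)$ for $h(s)=g(s^2)$ and
$h(s)=sg(s^2)$, respectively. As functions of $W$, they are therefore bounded in operator
norm and obey \eqref{eq:duhamel}.

With $W=|S|Z\Sigma^{1/2}/\sqrt n$, let $f_S(Z)$ denote one of
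\begin{equation}\label{eq:stats}
\frac1n\tr g(W^\top W),\qquad\frac1n\tr\{\Sigma g(W^\top W)\},\qquad
\frac1n\big\|\Sigma^{1/2}g(W^\top W)W^\top|S|\big\|_F^2.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\cS_n$ be subquadratic with $\|S\|\le C$, and let $G$ be a standard Gaussian
$n\times p$ matrix. Almost surely, $\sup_{S\in\cS_n}|f_S(Z)-\EE f_S(G)|\to0$.
\end{lemma}

\begin{proof}
We combine Lindeberg's replacement with convex concentration, which was applied to spectral
statistics by \citet{guionnet}. Use \eqref{eq:duhamel}, the product rule,
$\|D\|_1\le\sqrt n\|D\|_F$ and $\|D\|\le\|D\|_F$. At every point, the derivatives of $f_S$
in a direction $D$ satisfy
\begin{equation}\label{eq:der}
|f_S'[D]|\le\frac{C\|D\|_F}{n},\qquad|f_S''[D,D]|\le\frac{C\|D\|_F^2}{n^2},\qquad
|f_S'''[D,D,D]|\le\frac{C\|D\|_F^3}{n^{5/2}}.
\end{equation}
Differentiating along the segment from $|S|$ to $|S'|$ gives in the same way
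\begin{equation}\label{eq:lipS}
|f_S(Z)-f_{S'}(Z)|\le C\Big(1+\frac{\|Z\|}{\sqrt n}\Big)\frac{\||S|-|S'|\|_F}{\sqrt n}.
\end{equation}

Fix $\epsilon>0$. Form $Z'$ by truncating the entries of $Z$ at a constant level and
standardizing them. If the level is large enough, (T1) shows that almost surely, for large
$n$,
\begin{equation}\label{eq:trunc}
\|Z-Z'\|\le\epsilon\sqrt n.
\end{equation}
Then $|f_S(Z)-f_S(Z')|\le C\epsilon$ for all $S$. Next replace the entries of $Z'$ by those
of $G$, one at a time. The first two moments match, so Taylor's formula and \eqref{eq:der}
give $|\EE f_S(Z')-\EE f_S(G)|\le C_\epsilon\,np\,n^{-5/2}\to0$.

Let $e(Z)=C\|Z\|_F^2/n^2$, with $C$ from \eqref{eq:der}. Both $e$ and $f_S+e$ are convex.
Both are $(C_\epsilon/n)$-Lipschitz on the cube that supports $Z'$. Applying (T3) to each,
\[
\PP\{|f_S(Z')-\EE f_S(Z')|>\epsilon\}\le Ce^{-c_\epsilon n^2}.
\]
Pick one sketch from each of the $e^{o(n^2)}$ classes at scale $\epsilon$. By the
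Borel--Cantelli lemma, these sketches eventually all satisfy
$|f_S(Z)-\EE f_S(G)|\le C\epsilon$. Apply \eqref{eq:lipS} to $Z$ and to $G$ to extend this
bound to $\cS_n$. Finally let $\epsilon\downarrow0$ along a sequence.
\end{proof}

\subsection{Reduction to small singular values}

\begin{lemma}\label{lem:bulk}
Suppose that Assumption~\ref{as:S} holds. Fix $t>0$ and put
$\omega_t(S)=n^{-1}\sum_{0<s_i<t}s_i^{-2}$. Almost surely, uniformly over $S\in\cS_n$,
\[
B(S)=\sB(S)+o(1),\qquad-o(1)\le V(S)-\sV(S)\le C\omega_t(S)+o(1).
\]
\end{lemma}

\begin{proof}
Let $x_1\le\dots\le x_r$ be the $r$ largest eigenvalues of $W^\top W$; the others vanish.
They satisfy $C_0\tilde C_0s_i^2\le x_i\le C_1\tilde C_1s_i^2$. Put $b=C_1\tilde C_1L^2$,
so that $x_r\le b$ whenever $\|Z\|\le L\sqrt n$. By (T2) and $k\ge\gamma n$, there is
$a\in(0,C_0\tilde C_0t^2)$ such that, with $G$ in place of $Z$, all the $x_i$ lie in
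$[2a,b]$ with probability at least $1-Ce^{-cn}$. Choose $\chi\in C_c^\infty((a/2,\infty))$
with $0\le\chi\le1$ and $\chi=1$ on $[a,b]$. Let $g(x)=\chi(x)/x$ and
\[
\tilde B=\frac{\alpha^2}{p}\tr[\Sigma\{I-\chi(W^\top W)\}],\qquad
M_0=\Sigma^{1/2}g(W^\top W)W^\top|S|,\qquad\tilde V=\frac{\sigma^2}{n}\|M_0\|_F^2.
\]

\emph{Step 1: the smoothed quantities.} Take any deterministic sequence $S_n\in\cS_n$.
Every subsequence has a further subsequence along which $m/n$ and the spectral distributions
of $\Sigma$ and $S_nS_n^\top$ converge, and there (T7) applies. If $m/n\to1$, first append
$n$ zero columns to $S_n$ and $n$ Gaussian rows to $G$, which changes none of
$B,V,\sB,\sV$. Hence $B-\sB\to0$ and $V-\sV\to0$ in probability for Gaussian features. The
variables $\tilde B,\tilde V$ are bounded, and they equal $B,V$ when all the $x_i$ lie in
$[a,b]$. Their Gaussian expectations are thus $\sB+o(1)$ and $\sV+o(1)$. This is uniform
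over $\cS_n$, since the sequence was arbitrary. Lemma~\ref{lem:smooth} now gives, for $Z$,
almost surely and uniformly,
\begin{equation}\label{eq:smoothed}
\tilde B=\sB+o(1),\qquad\tilde V=\sV+o(1).
\end{equation}
Apply the lemma also to the first statistic in \eqref{eq:stats}, with a $[0,1]$-valued
function that vanishes on $[0,a]$ and equals $1$ on $[2a,b]$. Its Gaussian expectation is
$r/n+o(1)$. Therefore $J=\#\{i\le r:x_i<a\}$ is $o(n)$, uniformly over $\cS_n$.

\emph{Step 2: removing the smoothing.} The matrix $W^+W-\chi(W^\top W)$ has rank at most
$J$ and norm at most $1$. Hence $|B-\tilde B|\le CJ/n$. Next write
$W^+=g(W^\top W)W^\top+\Delta$ and $M_1=\Sigma^{1/2}\Delta|S|$, so that
$V=\sigma^2\|M_0+M_1\|_F^2/n$. The matrix $M_1$ has rank at most $J$, and
\[
\|M_1\|_F^2\le C\sum_{0<x_i<a}x_i^{-1}\le Cn\omega_t(S).
\]
Moreover
$2|\tr M_0^\top M_1|\le2\|M_0\|\sqrt J\|M_1\|_F\le J\|M_0\|^2+\|M_1\|_F^2$. Consequently
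\[
-J\|M_0\|^2\le\|M_0+M_1\|_F^2-\|M_0\|_F^2\le J\|M_0\|^2+2\|M_1\|_F^2.
\]
Since $\|M_0\|^2\le C/a$ and $J=o(n)$, the lemma follows from \eqref{eq:smoothed}.
\end{proof}

Consider the special case of orthogonal sketches with $\Sigma=I_p$ and $m>p$. The function
$\chi$ vanishes near zero, so \eqref{eq:smoothed} yields a constant $t_2>0$ such that,
almost surely and uniformly,
\begin{equation}\label{eq:bulkiso}
\frac1n\sum_{s_i\ge t_2}s_i^{-2}\ge\frac{p}{m-p}-o(1).
\end{equation}

\subsection{Small singular values}

The next proof uses the splitting of the sphere due to \citet{litvak} and \citet{rv08}, and
nets of frames in the spirit of \citet{nguyen} and \citet{zhulu}. The event $\mathcal E_n$
does not depend on the sketch, so it does not enter the later union bound.

\begin{lemma}\label{lem:small}
There are $t_*,C>0$ and events $\mathcal E_n$, which almost surely hold for all large $n$,
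with the following property. Let $S$ be deterministic with $m\ge\gamma n$. Suppose that
$m<p$, or that $m>p$ and the entries of $Z$ have a bounded density. If $1\le j\le r$,
$0<t\le t_*$ and $t^2n\ge j\log^2n$, then
\[
\PP(\{s_j\le t\}\cap\mathcal E_n)\le(C^nt^k)^j.
\]
\end{lemma}

\begin{proof}
\emph{The event.} Let $\mu_4=\max(3,\EE Z_{11}^4)$. For a unit vector $u\in\RR^n$, the
entries $\xi_i$ of $Z^\top u$ are i.i.d.\ with $\EE\xi_i^2=1$ and $\EE\xi_i^4\le\mu_4$.
Thus $\EE e^{-\xi_i^2/\mu_4}\le1-1/(2\mu_4)$, and Markov's inequality gives
\[
\PP(\|Z^\top u\|\le\sqrt p/2)\le e^{-p/(4\mu_4)}.
\]
Fix $\eta>0$ with $3\eta L<\sqrt\phi/4$. Call a vector sparse if it has at most $\zeta n$
nonzero coordinates. The sparse unit vectors have an $\eta$-net of size at most
$\{3e/(\zeta\eta)\}^{\zeta n}$, and we fix $\zeta>0$ so that this is at most
$e^{p/(8\mu_4)}$. Let $\mathcal E_n$ be the event that $\|Z\|\le L\sqrt n$ and
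$\|Z^\top u\|>\sqrt p/2$ on this net. It holds eventually, by (T1) and the Borel--Cantelli
lemma.

Call a unit vector compressible if it lies within $\eta$ of a sparse vector. Such a vector
lies within $3\eta$ of the net, so on $\mathcal E_n$ it satisfies
$\|Z^\top u\|\ge\sqrt p/4$. Set $t_*=\min(1,\sqrt\phi/5)$.

\emph{The case $m<p$.} Let $\mathcal U$ be the set of $n\times j$ matrices with orthonormal
columns whose range lies in the row space of $S$ and contains no compressible vector. If
$s_j\le t$ and $\mathcal E_n$ holds, then some $U\in\mathcal U$ has
$\|Z^\top U\|\le t\sqrt n$. The set $\mathcal U$ lies in the operator-norm unit ball of a
space of dimension $mj$. It therefore contains a deterministic $t$-net of size at most
$(3/t)^{mj}$, and some point of this net satisfies
\begin{equation}\label{eq:frame}
\|Z^\top U\|_F\le(1+L)t\sqrt{nj}.
\end{equation}

Fix $U\in\mathcal U$. Let $z$ be a column of $Z$, let $\varphi$ be the characteristic
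function of $Z_{11}$, and let $\xi\sim N(0,I_j)$. Then
\[
\EE e^{-\|U^\top z\|^2/(2t^2)}=\EE\prod_{i=1}^n\varphi\big((U\xi)_i/t\big).
\]
There is $s_*>0$ with $|\varphi(s)|\le e^{-s^2/4}$ for $|s|\le s_*$. At most $\zeta n$
coordinates of $U\xi$ exceed $\|\xi\|/\sqrt{\zeta n}$ in absolute value. Since
$U\xi/\|\xi\|$ is not compressible, the squares of the other coordinates sum to at least
$\eta^2\|\xi\|^2$. If $\|\xi\|\le s_*t\sqrt{\zeta n}$, the product thus has modulus at most
$\exp\{-\eta^2\|\xi\|^2/(4t^2)\}$. Using $\EE e^{\|\xi\|^2/4}=2^{j/2}$ for the remaining
event,
\[
\EE e^{-\|U^\top z\|^2/(2t^2)}
\le\Big(1+\frac{\eta^2}{2t^2}\Big)^{-j/2}+2^{j/2}e^{-s_*^2\zeta t^2n/4}\le(Ct)^j.
\]
The last step holds because $t^2n\ge j\log^2n$, which gives
$e^{-s_*^2\zeta t^2n/4}\le n^{-j/2}\le t^j$. The columns of $Z$ are independent. By
Markov's inequality, \eqref{eq:frame} has probability at most
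$e^{(1+L)^2nj/2}(Ct)^{jp}$. A union bound over the net proves the claim.

\emph{The case $m>p$.} Take a $t$-net, of size at most $(3/t)^{pj}$, in the set of
$p\times j$ matrices with orthonormal columns. If $s_j\le t$ and $\mathcal E_n$ holds, some
point $U$ of the net has $\|O_SZU\|_F\le(1+L)t\sqrt{nj}$. Up to an isometry,
$Z\mapsto O_SZU$ is an orthogonal projection of $\RR^{np}$ onto $mj$ dimensions. By (T4)
and the volume of a Euclidean ball, the event has probability at most
$(Ct\sqrt{n/m})^{mj}\le(Ct/\sqrt\gamma)^{mj}$. A union bound again proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:over} and \ref{thm:under}}

Lemma~\ref{lem:bulk} proves \eqref{eq:one}. For \eqref{eq:two}, it suffices to find a
constant $t>0$ with $\sup_S\omega_t(S)\to0$ almost surely. Note that $\omega_t(S)$ depends
only on the row space of $S$.

\paragraph{The case $\phi>1$.}
Here $O_SZZ^\top O_S^\top\succeq\lambda_{\min}(ZZ^\top)I_m$ for every $S$. By (T1),
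$\omega_t$ eventually vanishes identically for $t=(\sqrt\phi-1)/2$.

\paragraph{The cases with condition \eqref{eq:entropy}.}
We apply Lemma~\ref{lem:small} twice. First take $j=1$ and $t_1=n^{-(1-\delta)/2}$. A union
bound over the row spaces of dimension $m$ gives probability at most
\[
N_mC^nt_1^k\le C^ne^{-\delta k\log n/2}.
\]
Next take $j=\lceil\log n\rceil$ and a constant $t_0\le t_*$ so small that
$C^nt_0^k\le e^{-k}$ for all $k\ge\gamma n$. The union bound now gives
$N_me^{-k\log n}\le e^{-k\log n/2}$. Both bounds are summable over $m$ and $n$. Hence,
almost surely for large $n$, every sketch has $s_1>t_1$ and fewer than
$\lceil\log n\rceil$ singular values below $t_0$. Therefore
\[
\sup_S\omega_{t_0}(S)\le\frac{\lceil\log n\rceil}{nt_1^2}
=n^{-\delta}\lceil\log n\rceil\to0.
\]

\paragraph{Case (b) of Theorem~\ref{thm:under}.}
Let $z_j$ and $z_j'$ be the columns of $Z$ and of the matrix $Z'$ in \eqref{eq:trunc}. Let
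$Q_j$ project onto the vectors in the row space of $S$ that are orthogonal to all $z_i$,
$i\ne j$. It has rank greater than $m-p$ and is independent of $z_j'$. Given $Q_j$, apply
(T3) to the convex $1$-Lipschitz function $\|Q_jz_j'\|$, whose second moment is the rank of
$Q_j$. Its variance is at most $C_\epsilon$, and
\[
\PP\big(\|Q_jz_j'\|<\sqrt{m-p}-\epsilon\sqrt n\big)\le Ce^{-c_\epsilon n}.
\]
Take a union bound over $j$ and the $e^{o(n)}$ row spaces, and use \eqref{eq:trunc}. Almost
surely for large $n$, $\|Q_jz_j\|\ge\sqrt{m-p}-2\epsilon\sqrt n$ for all $j$ and $S$.

Now $\|Q_jz_j\|$ is the distance from column $j$ of $O_SZ$ to the span of the other
columns. So $O_SZ$ has full column rank, and the diagonal entries of
$(Z^\top\Pi_SZ)^{-1}$ are $\|Q_jz_j\|^{-2}$. Letting $\epsilon\downarrow0$, we get
\[
\frac1n\sum_is_i^{-2}=\sum_j\|Q_jz_j\|^{-2}\le\frac{p}{m-p}+o(1)
\]
uniformly. The family $\{O_S\}$ satisfies Assumption~\ref{as:S}. Subtracting
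\eqref{eq:bulkiso} gives $\sup_S\omega_{t_2}(S)\to0$. \qed

\subsection{Proof of Example~\ref{ex:sign}}

The required rows exist for large $n$ because $\psi<\frac12$. The selection depends only on
the first two columns, and these are linearly independent after selection. A uniform sign
vector in $\RR^m$ lies in a given $j$-dimensional subspace with probability at most
$2^{j-m}$, since $j$ suitable coordinates determine a vector in that subspace. So $\hat SZ$
has full column rank except with the summable probability $p2^{p-m}$. For
$u=(e_1-e_2)/\sqrt2$ we have $\|\hat SZu\|^2=2$, and hence $0<ns_1^2\le2$. Add the term
$1/(ns_1^2)\ge\frac12$ to \eqref{eq:bulkiso}, applied to all subsamples of size $m$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

By Lemma~\ref{lem:GM}, we may take all sketches orthogonal. The second statement then
follows from \eqref{eq:one}. For the first, let $R^*=\inf_\psi\cR(\psi)$, fix a small
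$\gamma>0$, and split the family by size.

If $m\ge\gamma n$ and $k\ge\gamma n$, then \eqref{eq:one} applies. Passing to subsequences
along which $m/n$ converges shows that $R(S)\ge R^*-o(1)$ uniformly.

If $m<\gamma n$, then $B(S)\ge\alpha^2(\tr\Sigma-C_1m)/p$. Hence
$R(S)\ge\alpha^2\int x\,dH-C\gamma-o(1)$. As $\psi\downarrow0$, the solution of
$\int x/(x+\kappa)\,dH=\psi/\phi$ tends to infinity. The limiting bias
$\alpha^2\int\kappa x/(x+\kappa)\,dH$ then tends to $\alpha^2\int x\,dH$, and the limiting
variance is at most $\sigma^2C_1/\kappa\to0$. Thus $\alpha^2\int x\,dH\ge R^*$.

If $k<\gamma n$, take $g\in C_c^\infty((0,\infty))$ with $0\le g(x)\le1/x$. Let $G_m$ be a
standard Gaussian $m\times p$ matrix. Use \eqref{eq:Vlow}, then Lemma~\ref{lem:smooth} with
$\Sigma=I_p$, then eigenvalue interlacing. Uniformly over these sketches,
\[
\frac{C_1V(S)}{\sigma^2C_0}\ge\frac1n\EE\tr g(G_m^\top G_m/n)-o(1)
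\ge\frac1n\EE\tr g(G_p^\top G_p/n)-\gamma\int|g'|-o(1).
\]
The limiting spectral density of $G_p^\top G_p/n$ is of order $x^{-1/2}$ at zero, so $1/x$
has an infinite integral against it. We can therefore choose $g$ such that
$V(S)\ge R^*$ for all small $\gamma$ and large $n$. Let $\gamma\downarrow0$ along a
sequence. \qed

\section{Proofs for the extensions}\label{app:ext}

We use two standard coding arguments. Let $O$ be a Haar sketch.

\emph{Random families.} Suppose that an event concerning $O$ has probability $\pi$ given
$Z$. Among $N$ independent Haar sketches, it occurs at least once except with conditional
probability $e^{-N\pi}$ or less. Fubini's theorem then provides deterministic families.

\emph{Arbitrary families.} Let $Z$ be Gaussian, and let $O_1,\dots,O_N$ be the
orthogonalizations of a deterministic family. Let $U$ be an independent uniform orthogonal
$n\times n$ matrix. Since $UZ$ has the law of $Z$, the variables $\min_iR(O_i)$ and
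$\min_iR(O_iU)$ have the same law. Each $O_iU$ is a Haar sketch. With Lemma~\ref{lem:GM},
this gives
\begin{equation}\label{eq:union}
\PP\Big(\min_{S\in\cS_n}R(S)\le x\Big)\le\EE\min\{1,\,N\,\PP(R(O)\le x\mid Z)\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:worst}}

By (T1) we may condition on $Z=U\Xi$, where $U$ has $p$ orthonormal columns and $\Xi$ is
invertible with $\|\Xi\|\le L\sqrt n$. Let $s$ be the smallest of the $r$ singular values
of $OU$. Almost surely $0<s_1\le Ls$.

The number $s$ is the smallest cosine of the principal angles between two subspaces of
dimensions $r$ and $d$, one of which is uniformly distributed. Its law does not depend on
which one is random. So let the larger subspace be spanned by the first $d$ coordinates,
and let the smaller one be the row space of a standard Gaussian $r\times n$ matrix
$(\Gamma_1,\Gamma_2)$, where $\Gamma_1$ has $d$ columns.

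Let the unit vector $u$ minimize $\|\Gamma_1^\top u\|$. Then
$s\le\|\Gamma_1^\top u\|/\|\Gamma_2^\top u\|$. The numerator is at most the distance from
the first row of $\Gamma_1$ to the span of the other rows, whose square is
$\chi^2_{k+1}$. The denominator is independent of $\Gamma_1$, and its square is
$\chi^2_{n-d}$ with $n-d\ge cn$. Requiring each of the $k+1$ Gaussian coordinates to be at
most $ct$ in absolute value, we obtain
\[
\PP(s\le t\mid Z)\ge\tfrac12(c't)^{k+1}\qquad(0<t<1).
\]
Take $t=n^{-(1+\delta)/2}$ and $N=\lfloor e^{(1/2+\delta)k\log n}\rfloor$. Then
$N\,\PP(s\le t\mid Z)\ge e^{\delta k\log n/2-Cn}\ge n$. By the Borel--Cantelli lemma, the
random families eventually contain a sketch with $0<s_1\le Lt$. By \eqref{eq:Vlow}, its
risk is at least $c/(nt^2)=cn^\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}

The following lemma measures how much of the fluctuation of an invariant statistic is
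determined by the data before sketching.

\begin{lemma}\label{lem:chaos}
Let $G$ and $G'$ be standard Gaussian matrices of sizes $\ell\times e$ and $\ell'\times e$,
where $\ell\to\infty$ and $\ell/\ell'\to\psi\in(0,1)$. Let $O$ be an independent Haar sketch
of size $\ell\times\ell'$. Let $F$ be invariant under left multiplication by orthogonal
matrices, with $\EE\|\nabla F(G)\|_F^2\le C$. If $F_j$ is the component of $F(G)$ in the
$j$-th Wiener chaos, then
\[
\var\{\EE_OF(OG')\}=\sum_{j\ge1}\psi^j\,\EE F_{2j}^2+o(1).
\]
\end{lemma}

\begin{proof}
The component $F_j$ has a symmetric kernel
$a_j\in(\RR^\ell)^{\otimes j}\otimes(\RR^e)^{\otimes j}$, with $\EE F_j^2=j!\|a_j\|^2$. By
invariance, $a_j\in\mathcal I_{\ell,j}\otimes(\RR^e)^{\otimes j}$, where
$\mathcal I_{\ell,j}$ is the space of orthogonally invariant tensors. This space is zero
for odd $j$. The space $\mathcal I_{\ell,2j}$ is spanned by the products $\delta^\ell_\pi$
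of Kronecker deltas, indexed by the pairings $\pi$ of $2j$ points \citep{weyl}.

The $2j$-th kernel of $G'\mapsto F(OG')$ is $\{(O^\top)^{\otimes2j}\otimes I\}a_{2j}$. Its
average over $O$ is $(P\iota\otimes I)a_{2j}$. Here $\iota$ is induced by the coordinate
embedding $\RR^\ell\subset\RR^{\ell'}$, and $P$ is the orthogonal projection onto
$\mathcal I_{\ell',2j}$. Let $c(\pi,\pi')$ be the number of cycles in $\pi\cup\pi'$. It
equals $j$ if $\pi=\pi'$ and is smaller otherwise, and
\[
\langle\delta^\ell_\pi,\delta^\ell_{\pi'}\rangle
=\langle\iota\delta^\ell_\pi,\delta^{\ell'}_{\pi'}\rangle=\ell^{c(\pi,\pi')}.
\]
For fixed $j$, the systems $\ell^{-j/2}\delta^\ell_\pi$ and
$\ell'^{-j/2}\delta^{\ell'}_\pi$ are thus asymptotically orthonormal, and their cross Gram
matrix tends to $\psi^{j/2}I$. So all singular values of $P\iota$ on $\mathcal I_{\ell,2j}$
tend to $\psi^{j/2}$. This proves the claim in each fixed chaos. The orders above $j_0$
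contribute at most $C/j_0$ to either side, because
$\sum_jj\,\EE F_j^2=\EE\|\nabla F\|_F^2$.
\end{proof}

\paragraph{Step 1: smoothing.}
Take $a,b,\chi$ as in the proof of Lemma~\ref{lem:bulk}, with $a$ so small that
$\sigma^2/a>\alpha^2n/p$. For $G\in\RR^{m\times p}$ define
\[
F(G)=\frac{n\alpha^2}{p}\tr\Sigma+\tr\big\{\Sigma\,g(\Sigma^{1/2}G^\top G\Sigma^{1/2}/n)\big\},
\qquad g(x)=\chi(x)\Big(\frac{\sigma^2}{x}-\frac{\alpha^2n}{p}\Big).
\]
By \eqref{eq:BV}, $nR(O)$ is the same expression at $G=OZ$, with $\chi(x)$ replaced by
$\mathbf 1\{x>0\}$. Consequently
\begin{equation}\label{eq:dominate}
nR(O)\ge F(OZ)\quad\text{if }\|Z\|\le L\sqrt n,\qquad
\text{with equality if also }x_1\ge a.
\end{equation}
Equality fails with probability at most $Ce^{-cn}$. Moreover $|F|\le Cn$ and
$R(O)\le C+C\tr A^{-1}$, where $A$ is the $r\times r$ Gram matrix of $OZ$. This is a
Wishart matrix with $d$ degrees of freedom. The diagonal entries of $A^{-1}$ are
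distributed as $1/\chi^2_{k+1}$, so $\EE R(O)^4\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L2}
\EE\{nR(O)-F(OZ)\}^2\to0.
\end{equation}
The moment bound and Step 1 of Lemma~\ref{lem:bulk} also give $\bar R_n=\sB+\sV+o(1)$. By
\eqref{eq:duhamel},
\begin{equation}\label{eq:Fder}
|F'[D]|\le C\|D\|_1/\sqrt n,\qquad|F''[D,D]|\le C\|D\|_F^2/n.
\end{equation}

\paragraph{Step 2: the constant $\tau_n$.}
The matrix $G=OZ$ is standard Gaussian, and $\|\nabla F\|_F\le C$. So $\var F(G)\le C$ by
the Poincar\'e inequality. Lemma~\ref{lem:chaos} and \eqref{eq:L2} give
\begin{equation}\label{eq:tau}
\tau_n^2=\var F(G)-\sum_{j\ge1}\psi^j\,\EE F_{2j}^2+o(1)\ge(1-\psi)\var\{nR(O)\}+o(1).
\end{equation}
As functions of $G$, the bias is homogeneous of degree $0$ and the variance of degree $-2$.
The variable $\|G\|_F^2\sim\chi^2_{mp}$ is independent of $G/\|G\|_F$. Hence
\[
\var\{nR(O)\}\ge\var\big\{\EE(nR(O)\mid\|G\|_F)\big\}=\frac{2\{n\EE V(O)\}^2}{mp-4}\ge c,
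\]
since $\EE V(O)\ge c$ by \eqref{eq:Vlow}. Thus $\tau_n\asymp1$.

For (iii) we may assume $\Sigma=I_p$, because $R(O)$ does not depend on $\Sigma$ when
$m>p$. Then $R(O)$ is a constant plus $\sigma^2\tr A^{-1}$. By \citet{rosen},
\[
\EE\tr A^{-1}=\frac{r}{d-r-1},\qquad
\var\tr A^{-1}=w(d):=\frac{2r(d-1)}{(d-r)(d-r-1)^2(d-r-3)}.
\]
Now $F$ is orthogonally invariant on both sides. We may therefore view $G$ as a $d\times r$
matrix, transposing if necessary, and evaluate the sum in \eqref{eq:tau} by applying
Lemma~\ref{lem:chaos} with $\ell=d$ and $\ell'=d'=\lceil d/\psi\rceil$. Write $G'=U\Xi$,
where $U$ has $r$ orthonormal columns. For a Haar sketch $O'$ of size $d\times d'$,
symmetry shows that $\EE_{O'}(U^\top O'^\top O'U)^{-1}$ is a multiple of $I_r$ that does not
depend on $U$. Comparing means identifies the multiple, and gives
\[
\EE_{O'}\tr\{(O'G')^\top O'G'\}^{-1}=\frac{d'-r-1}{d-r-1}\tr(G'^\top G')^{-1}.
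\]
Using \eqref{eq:L2} again,
\[
\tau_n^2=n^2\sigma^4\Big\{w(d)-\Big(\frac{d'-r-1}{d-r-1}\Big)^2w(d')\Big\}+o(1).
\]
Since $r/d\to y$ and $r/d'\to\psi y$, this proves (iii).

\paragraph{Step 3: Gaussian coordinates for the sketch.}
Realize $O=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, with $\Gamma$ a standard Gaussian $m\times n$
matrix. Let $\mathcal G$ be the event that the spectrum of $\Gamma\Gamma^\top/n$ lies in
$[(1-\sqrt\psi)^2/4,\,9]$. It is independent of $O$, and its probability is at least
$1-2e^{-cn}$. Choose $g_0\in C_c^\infty((0,\infty))$ equal to $x^{-1/2}$ on this interval,
and put
\[
\tilde O(\Gamma)=g_0(\Gamma\Gamma^\top/n)\Gamma/\sqrt n,\qquad
\Phi(\Gamma,Z)=F(\tilde O(\Gamma)Z).
\]
On $\mathcal G$ we have $\tilde O=O$. Everywhere $\|\tilde O\|\le C$, and
\eqref{eq:duhamel} gives
\[
\|\tilde O'[D]\|_q\le C\|D\|_q/\sqrt n\quad(1\le q\le\infty),\qquad
\|\tilde O''[D,D]\|_1\le C\|D\|_F^2/n.
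\]
Let $Z$ lie in the convex set $\mathcal K=\{\|Z\|\le L\sqrt n\}$. In a direction $(D,D_1)$,
the map $(\Gamma,Z)\mapsto\tilde OZ$ has first derivative $\tilde O'[D]Z+\tilde OD_1$ and
second derivative $\tilde O''[D,D]Z+2\tilde O'[D]D_1$. The first has $q$-norm at most
$C(\|D\|_q+\|D_1\|_q)$. The second has $1$-norm at most
$C(\|D\|_F^2+\|D_1\|_F^2)/\sqrt n$. The chain rule and \eqref{eq:Fder} give
\begin{equation}\label{eq:Phider}
\|\nabla_\Gamma\Phi\|\le C/\sqrt n,\qquad\|\nabla_\Gamma\Phi\|_F\le C,\qquad
\|\nabla^2\Phi\|\le C/n,
\end{equation}
where the Hessian is taken jointly in $(\Gamma,Z)$.

Let $\bar\Phi=\Phi-\EE_\Gamma\Phi$ and $v(Z)=\EE_\Gamma\bar\Phi^2$. Following the second
order Poincar\'e method of \citet{chatterjee}, take an independent copy $\Gamma'$ and set
\[
T(\Gamma,Z)=\int_0^1\EE_{\Gamma'}\big\langle\nabla_\Gamma\Phi(\Gamma,Z),
\nabla_\Gamma\Phi(s\Gamma+\sqrt{1-s^2}\,\Gamma',Z)\big\rangle\,ds.
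\]
Gaussian integration by parts gives
$\EE_\Gamma[\bar\Phi\,u(\bar\Phi)]=\EE_\Gamma[T\,u'(\bar\Phi)]$ for smooth $u$. In
particular $v=\EE_\Gamma T$. By \eqref{eq:Phider}, for $Z\in\mathcal K$ the functions $T$
and $v$ are bounded and $(C/n)$-Lipschitz in Frobenius norm.

The complements of $\mathcal G$ and $\mathcal K$ are exponentially unlikely, and
$|\Phi|\le Cn$. So \eqref{eq:L2} holds with $\Phi$ in place of $F(OZ)$, and
$\EE v=\tau_n^2+o(1)$. Apply the Poincar\'e inequality to a bounded Lipschitz extension of
$v$ from $\mathcal K$, and recall that $\var\{nR(O)\}\le C$. We obtain
\begin{equation}\label{eq:center}
v(Z)=\tau_n^2+o_P(1),\qquad\EE_\Gamma\Phi=n\bar R_n+O_P(1).
\end{equation}

\paragraph{Step 4: the conditional Laplace transform.}
Fix $Z\in\mathcal K$ and $t>0$. Let $K(t)=\log\EE_\Gamma e^{-t\bar\Phi}$, and let $\PP_t$
have density $e^{-t\bar\Phi-K(t)}$ with respect to the law of $\Gamma$. Run the diffusions
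\[
d\mathsf X_s=-\{\mathsf X_s+t\nabla_\Gamma\Phi(\mathsf X_s,Z)\}\,ds+\sqrt2\,d\mathsf W_s,
\qquad d\mathsf Y_s=-\mathsf Y_s\,ds+\sqrt2\,d\mathsf W_s
\]
with the same Brownian motion and with $\mathsf X_0=\mathsf Y_0\sim\PP_t$. The first is
stationary, the law of the second tends to that of $\Gamma$, and
\[
\mathsf X_s-\mathsf Y_s=-t\int_0^se^{u-s}\,\nabla_\Gamma\Phi(\mathsf X_u,Z)\,du.
\]
By \eqref{eq:Phider}, a weak limit point as $s\to\infty$ is a coupling of
$\Gamma_t\sim\PP_t$ and $\Gamma$ under which, almost surely,
\begin{equation}\label{eq:coupling}
\|\Gamma_t-\Gamma\|\le Ct/\sqrt n,\qquad\|\Gamma_t-\Gamma\|_F\le Ct.
\end{equation}
It follows that $|\EE_tT-v|\le Ct/n$. Since $K'(t)=-\EE_t\bar\Phi=t\,\EE_tT$,
\begin{equation}\label{eq:cgf}
K'(t)=tv+O(t^2/n),\qquad K(t)=t^2v/2+O(t^3/n).
\end{equation}

\paragraph{Step 5: the lower bound in (i).}
By \eqref{eq:dominate}, the independence of $O$ and $\mathcal G$, and Markov's inequality,
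\[
\PP\{nR(O)\le\EE_\Gamma\Phi-x\mid Z\}\le\frac{\PP(\bar\Phi\le-x\mid Z)}{\PP(\mathcal G)}
\le2e^{K(t)-tx}.
\]
Take $x=(1+\epsilon)\tau_n\sqrt{2\log N}$ and $t=x/\tau_n^2$. Then $x\to\infty$ and
$t=o(n)$. By \eqref{eq:center} and \eqref{eq:cgf}, the right side is
$N^{-(1+\epsilon)^2+o_P(1)}$, and $\EE_\Gamma\Phi-n\bar R_n=o_P(x)$. Now apply
\eqref{eq:union}.

\paragraph{Step 6: attainment, and part (ii).}
Let $0<t\le t_3n$ for a small constant $t_3$. With probability tending to one, $Z$ lies in
$\mathcal K$ and the following event has conditional probability at least $0.9$: we have
$x_1\ge2a$, and the spectrum of $\Gamma\Gamma^\top/n$ lies in $[(1-\sqrt\psi)^2/2,\,5]$.
Under the coupling \eqref{eq:coupling}, both $\Gamma/\sqrt n$ and
$\tilde O(\Gamma)Z/\sqrt n$ move by at most $Ct_3$ in operator norm. So, for small $t_3$,
the event $\mathcal G\cap\{x_1\ge a\}$ has $\PP_t$-probability at least $0.9$. On this
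event $nR(O)=\Phi$.

For small $t_3$, the potential of $\PP_t$ has Hessian at least $\frac12I$, by
\eqref{eq:Phider}. The Poincar\'e inequality gives $\var_t\bar\Phi\le C$. Hence
$|\bar\Phi+K'(t)|\le C$ with $\PP_t$-probability at least $0.9$. On the intersection of the
two events, $d\PP/d\PP_t=e^{K(t)+t\bar\Phi}\ge e^{K(t)-tK'(t)-Ct}$. With \eqref{eq:cgf},
\begin{equation}\label{eq:lowertail}
\PP\Big\{nR(O)\le\EE_\Gamma\Phi-tv+\frac{Ct^2}{n}+C\ \Big|\ Z\Big\}
\ge\frac12\exp\Big(-\frac{t^2v}{2}-\frac{Ct^3}{n}-Ct\Big).
\end{equation}
For $t=(1-\epsilon)\sqrt{2\log N}/\tau_n$, the right side is $N^{-(1-\epsilon)^2+o_P(1)}$.
By \eqref{eq:center}, a random family then gains at least
$(1-2\epsilon)\tau_n\sqrt{2\log N}/n$ with probability tending to one. Letting
$\epsilon\downarrow0$ slowly completes the proof of (i).

For (ii), take $t=\epsilon n$ with a small constant $\epsilon=\epsilon(\rho)$. With
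probability tending to one, the right side of \eqref{eq:lowertail} is at least
$e^{-\rho n^2/2}$, and $tv-Ct^2/n\ge cn$. A random family of
$\lfloor e^{\rho n^2}\rfloor$ sketches has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{Step 1: an exact representation.}
Condition on $Z$. Let $nu_1,\dots,nu_p$ be the eigenvalues of $Z^\top Z$, and let the
columns of $U$ be the corresponding left singular vectors. Put $\ell=n-m$, and realize the
kernel of $O$ as the row space of a standard Gaussian $\ell\times n$ matrix $\Gamma$. The
matrices $\Gamma_1=\Gamma U$ and $M=\Gamma(I-UU^\top)\Gamma^\top$ are independent, and $M$
is Wishart with $n-p>\ell$ degrees of freedom. Woodbury's identity gives
\[
U^\top O^\top OU=I-\Gamma_1^\top(M+\Gamma_1\Gamma_1^\top)^{-1}\Gamma_1
=(I+\Gamma_1^\top M^{-1}\Gamma_1)^{-1}.
\]
Let $n\lambda_1,\dots,n\lambda_\ell$ be the eigenvalues of $M$. Since
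$R(O)=\sigma^2\tr(Z^\top O^\top OZ)^{-1}$,
\[
\frac{R(O)}{\sigma^2}=\tr(Z^\top Z)^{-1}+Q,\qquad
Q=\frac1{n^2}\sum_{i\le\ell,\,j\le p}\frac{\xi_{ij}^2}{\lambda_iu_j},
\]
where the $\xi_{ij}$ are i.i.d.\ standard normal and independent of $M$. By (T1) and the
Marchenko--Pastur law, the first term tends to $\phi/(1-\phi)$ almost surely. Integrating
out the $\xi_{ij}$,
\[
\EE\big[e^{-\theta n^2Q}\mid Z\big]=\EE\exp\Big\{-n\sum_ih_{\theta,n}(\lambda_i)\Big\},
\qquad h_{\theta,n}(x)=\frac1{2n}\sum_j\log\Big(1+\frac{2\theta}{xu_j}\Big).
\]

\paragraph{Step 2: the limiting Laplace transform.}
By the same two results, the empirical quantile function of the $u_j$ almost surely
converges uniformly to that of $F_\phi$, which is bounded away from zero. Since
$\log(1+sx)\le s\log(1+x)$ for $s\ge1$, we get $h_{\theta,n}/h_\theta\to1$ uniformly in
$x,\theta>0$.

The $\lambda_i$ have a joint density proportional to
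$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(m-p-1)/2}e^{-n\lambda_i/2}$. The function
$h_\theta(x)+\frac\phi2\log x$ is continuous on $[0,\infty)$ and grows logarithmically.
Apply (T6) with and without the factor $\exp\{-sn\sum_ih_\theta(\lambda_i)\}$. For each
$s>0$,
\[
-\frac1{n^2}\log\EE\exp\Big\{-sn\sum_ih_\theta(\lambda_i)\Big\}
\to\min_\mu\Big\{\mathcal J(\mu)+s(1-\psi)\int h_\theta\,d\mu\Big\}.
\]
As $\mathcal J$ and $h_\theta$ are nonnegative, this limit lies between $\Lambda(\theta)$
and $s\Lambda(\theta)$. Letting $s\to1$ from both sides, we find that almost surely
\begin{equation}\label{eq:laplace}
-n^{-2}\log\EE\big[e^{-\theta n^2Q}\mid Z\big]\to\Lambda(\theta)\qquad
\text{for all }\theta>0.
\end{equation}

\paragraph{Step 3: properties of $\Lambda$.}
By (T6), the minimizer $\mu_\theta$ in the definition of $\Lambda(\theta)$ is unique. We
have $|h_{\theta'}-h_\theta|\le\frac\phi2|\log(\theta'/\theta)|$. So, as
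$\theta'\to\theta$, the measures $\mu_{\theta'}$ form a minimizing sequence at $\theta$,
and compactness gives $\mu_{\theta'}\to\mu_\theta$. Also,
\[
\int(h_{\theta'}-h_\theta)\,d\mu_{\theta'}\le\frac{\Lambda(\theta')-\Lambda(\theta)}{1-\psi}
\le\int(h_{\theta'}-h_\theta)\,d\mu_\theta.
\]
The quotient $(h_{\theta'}-h_\theta)/(\theta'-\theta)$ converges uniformly to a bounded
continuous function. Hence $\Lambda$ is differentiable on $(0,\infty)$.

The minimizer of $\mathcal J$ is a rescaled Marchenko--Pastur law supported away from zero.
Using it as a test measure gives $\Lambda(\theta)\le C\log(1+C\theta)$. On the other hand
$\Lambda(\theta)\to\infty$ as $\theta\to\infty$, because the sublevel sets of $\mathcal J$
are tight and $h_\theta\to\infty$ uniformly on bounded sets. Thus
$(\Lambda(\theta)-\rho)/\theta$ takes positive values, tends to $-\infty$ at zero, and
tends to $0$ at infinity. Its maximum $q(\rho)>0$ is attained at some $\theta_\rho>0$,
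where
\begin{equation}\label{eq:foc}
\Lambda'(\theta_\rho)=q(\rho),\qquad\Lambda(\theta_\rho)-\theta_\rho q(\rho)=\rho.
\end{equation}
The function $q$ is finite and convex on $(0,\infty)$, and hence continuous.

\paragraph{Step 4: the two bounds.}
Markov's inequality at $\theta_\rho$, with \eqref{eq:laplace} and \eqref{eq:foc}, gives
\[
\PP\{Q\le q(\rho)-\epsilon\mid Z\}\le e^{-n^2\{\rho+\theta_\rho\epsilon+o(1)\}}.
\]
The lower bound in the theorem now follows from \eqref{eq:union}.

For attainment, fix $\rho'\in(0,\rho)$, let $\theta=\theta_{\rho'}$, and tilt the
conditional law of $Q$ by $e^{-\theta n^2Q}$. Apply Markov's inequality under the tilted
law, using \eqref{eq:laplace} at points on both sides of $\theta$. Since $\Lambda$ is
differentiable, $Q\to\Lambda'(\theta)=q(\rho')$ in tilted probability. Undoing the tilt on
the event $|Q-q(\rho')|\le\epsilon$ gives
\[
\PP\{Q\le q(\rho')+\epsilon\mid Z\}\ge e^{-n^2\{\rho'+\theta\epsilon+o(1)\}}.
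\]
If $\theta\epsilon<\rho-\rho'$, then $N$ times this probability tends to infinity. A random
family therefore contains a sketch with $Q\le q(\rho')+\epsilon$, with probability tending
to one. Let $\epsilon\downarrow0$ and then $\rho'\uparrow\rho$. \qed

\end{document}
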